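# DIMENSION-FREE RATES OF CUTTING PLANE ALGORITHMS FOR MAXIMIN PROBLEMS AND VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

## Abstract

Lawphongpanich and Hearn proved that several cutting plane algorithms converge, but gave no rate. This paper shows that their specific rules for generating cuts admit no rate independent of the dimension. It then obtains such rates, with the master problem unchanged, by anchoring each cut at a weighted average of earlier iterates.

The main result concerns variational inequalities on a compact convex set with an $\alpha$-strongly monotone, $\beta$-Lipschitz operator. Given $\alpha$, $\beta$ and an exact line search, the master value and the squared distance to the solution are $O(k^{-\gamma})$ after $k$ iterations, where $\gamma=(2/\pi)\arcsin(\alpha/\beta)$. For maximin problems whose cut gradients have norm at most $G$ and whose master solutions lie in a ball of radius $R$, the master value is within $\pi GR/\ln(1+k/4)$ of optimal, even with nontangential cuts.

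When the dimension is unrestricted, neither the exponent $\gamma$ nor the constant $\pi$ can be improved by a method that keeps this master problem and generates its cuts in the affine hull of its starting point and master solutions.

## 1. INTRODUCTION

The cutting plane algorithm of Cheney and Goldstein (1959) and Kelley (1960) alternates between a master problem, which optimizes a polyhedral model, and a subproblem, which supplies a new cut. Zuhovickii et al. (1969) carried it over to variational inequalities (VIs), and Nguyen and Dupuis (1984) added a line search. Lawphongpanich and Hearn (1991), hereafter LH, treated both settings as maximin problems. They proved convergence for the basic algorithm, for a line search, and for nontangential cuts (their Lemmas 2, 4 and 9). For strongly monotone VIs, they showed that the solution is a limit point of the cut points (their Theorem 12).

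The general worst-case bounds found since then depend on the dimension. A packing argument gives an iteration count exponential in the dimension (Lan, 2019, Proposition 1), and exponential behavior does occur (Nesterov, 2004, Section 3.3). A common remedy keeps the master problem and generates the cut between its solution and an earlier point (Wentges, 1997; Ben-Ameur and Neto, 2007; Pessoa et al., 2018). To the author's knowledge, no dimension-free rate has been published for such a scheme, either for nonsmooth problems or for asymmetric VIs.

Two results on neighboring algorithms come closest. Assos et al. (2023) bounded the iterations of a double oracle method by an exponential in a combinatorial dimension of the game. Hough (2026) proved that the Frank-Wolfe algorithm converges for smooth monotone VIs, with rates when the feasible set is strongly convex.

This paper determines the best dimension-free rates for *hull methods*. These keep the master problem and generate cuts in the affine hull of the starting point and the master solutions. There are three results.

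1. The specific rules analyzed by LH have no dimension-free rate, even for linear VIs with $\beta/\alpha=21$ (Theorem 2).
2. For maximin problems with cut gradients bounded by $G$ and master solutions in a ball of radius $R$, the best worst-case number of master problems for accuracy $\varepsilon\le GR$ is $e^{\pi GR/\varepsilon}$, up to an absolute constant factor (Theorems 4 and 7).
3. For $\alpha$-strongly monotone, $\beta$-Lipschitz VIs on a compact convex set of diameter $D$, the best worst-case master value after $k$ iterations is $\beta D^2k^{-\gamma}$, up to factors depending only on $\beta/\alpha$ (Theorems 5 and 10). Here
$$\gamma=\frac2\pi\arcsin\frac\alpha\beta .\tag{1}$$

The third is the main result. The algorithm attaining it is an instance of LH's algorithm for VIs, and it uses $\alpha$, $\beta$ and one exact line search per iteration.

Faster rates are available outside this class. They use projections, a quadratic term in the master problem, or auxiliary problems of another kind (see Lemaréchal et al., 1995; Drori and Teboulle, 2016; Juditsky and Nemirovski, 2016). No improvement on those methods is claimed.

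Section 2 states the problems and assumptions. Section 3 describes the algorithm and proves the lower bounds. Section 4 gives the strategies that attain them, and Section 5 concludes. Borrowed tools are credited where they are used.

## 2. MAXIMIN PROBLEMS AND THEIR INSTANCES

Let $U\subseteq R^m$ be closed and convex, let $X$ be compact and convex, and let $f:X\to R$ and $g:X\to R^m$ be continuous. The maximin problem is
$$w^*=\max_{u\in U}L(u),\qquad L(u)=\min_{x\in X}\{f(x)+u\cdot g(x)\}.$$
The minimization defining $L(u)$ is the *subproblem at $u$*. All norms are Euclidean. The following condition refers to the master problems of Section 3.

**[B]:** $\|g(x)\|\le G$ on $X$, every master problem is solvable, and all master solutions lie in one ball of radius $R$.

The first instance is a *polyhedral* problem. Here $U$ is a polytope, $L$ is the minimum of finitely many affine functions, and $X$ is the simplex of weights on those functions.

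The second is the Lagrangian dual of a nonlinear program, with $U=\{u\ge0\}$. Suppose that the starting point satisfies $g_i(x^0)\le-\sigma<0$ for all $i$. Every $u\ge0$ with $f(x^0)+u\cdot g(x^0)\ge w^*$ then has norm at most $R=(f(x^0)-w^*)/\sigma$, so [B] holds.

The third is the VI. Given a compact convex set $S\subset R^m$ of diameter $D>0$ and a continuous monotone map $F$, it asks for $u^*\in S$ such that
$$F(u^*)\cdot(u-u^*)\ge0\qquad\forall u\in S.\tag{2}$$
This is the maximin problem with $U=X=S$ and $f(x)+u\cdot g(x)=F(x)\cdot(x-u)$, and its value is $w^*=0$. The main result assumes the following, with $0<\alpha\le\beta$.

**[M]:** For all $x,y\in S$,
$$(F(x)-F(y))\cdot(x-y)\ge\alpha\|x-y\|^2,\qquad\|F(x)-F(y)\|\le\beta\|x-y\|.$$

Under [M], $u^*$ is unique, $\kappa$ denotes $\beta/\alpha$, and $\gamma\in(0,1]$ is given by (1). Several proofs use the elementary bounds
$$\ln n\le\sum_{j=1}^{n-1}\frac1j\le\ln(2n).\tag{3}$$

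## 3. THE CUTTING PLANE ALGORITHM AND ITS LIMITS

Write $\ell_j(u)=f(x^j)+u\cdot g(x^j)$ for the cut defined by $x^j$.

**The Generic Cutting Plane Algorithm**

**Step 0:** A point $x^0\in X$ is given. Set $k=1$.

**Step 1:** Solve the $k^{th}$ master problem
$$w^k=\max_{u\in U}\ \min_{0\le j<k}\ell_j(u),$$
and let $u^k$ be any maximizer.

**Step 2:** Select $x^k\in X$, increase $k$ by one, and return to Step 1.

LH consider the following versions of Step 2.

- CP solves the subproblem at $u^k$.
- CPLS solves it at a point $v^k$, with $v^1=u^1$. For $k>1$, it maximizes $L$ on the feasible part of the ray from $v^{k-1}$ through $u^k$, and takes $v^k$ between the maximizer and $u^k$.
- The nontangential version accepts any $x^k$ with $\ell_k(u^k)\le w^*$. For VIs it is called CPVI, and the requirement reads $F(x^k)\cdot(x^k-u^k)\le0$.

They give three rules for CPVI. The first sets $x^k=u^k$. The second, due to Nguyen and Dupuis, solves the VI on the segment $[x^{k-1},u^k]$. The third solves it on that segment extended past $u^k$ to the boundary of $S$.

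**Lemma 1:** (i) $w^k\ge w^{k+1}\ge w^*$, and $\ell_j(u^i)\ge w^k$ whenever $j<i\le k$.

(ii) For a VI, let $z^k=\sum_{j<k}\lambda_jx^j$, where the $\lambda_j$ are optimal multipliers of the $k^{th}$ master problem. If the first inequality in [M] holds with some $\alpha\ge0$, then
$$F(u)\cdot(z^k-u)+\alpha\|z^k-u\|^2\le w^k\qquad\forall u\in S.\tag{4}$$

**Proof:** Part (i) holds because cuts accumulate and each cut majorizes $L$. In (ii), the multipliers exist by the minimax theorem. They are nonnegative, sum to one, and satisfy $\sum_j\lambda_j\ell_j(u)\le w^k$ on $S$. Also,
$$\ell_j(u)\ge F(u)\cdot(x^j-u)+\alpha\|x^j-u\|^2 .$$
Averaging these inequalities and using the convexity of the squared norm gives (4). $\square$

The next theorem shows that the convergence results of LH cannot be made uniform in the dimension. Its examples do not rely on ties.

**Theorem 2:** For each $N\ge5$, the following problems exist on the unit simplex of $R^{N+1}$, each with a specified $x^0$.

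(i) A polyhedral problem with $G=2$ and $R=1$ on which every run of CP or CPLS generates its cuts at $u^k$ and has $w^*-L(u^k)\ge1/2$ for all $k\le N$.

(ii) A linear VI satisfying [M] with $\alpha=1/8$ and $\beta=21/8$ on which each of the three rules for CPVI has $w^k\ge1/2$ for all $k\le N$.

**Proof:** Let $e_0,\dots,e_N$ be the vertices and let $\delta=1/(8N^2)$. Suppose that $k\le N$ and that the cuts $\ell_0,\dots,\ell_{k-1}$ satisfy
$$\ell_j(e_i)=1-\delta i\quad(i>j),\qquad\ell_j(e_j)\le\tfrac12,\qquad\ell_j(e_i)\le1\quad(i<j).\tag{5}$$
At $e_i$ with $i<k$, their mean is at most $1-1/(2k)<1-\delta k$. At $e_i$ with $i\ge k$, each of them equals $1-\delta i$. Hence $u^k=e_k$ is the only master solution, and $w^k=1-\delta k$.

(i) Let $L=\min_{0\le j\le N}\ell_j$, where
$$\ell_j(e_j)=\delta j,\qquad\ell_j(e_{j-1})=\delta(j-\tfrac12),\qquad\ell_j(e_i)=1-\delta i\ \text{ otherwise}.$$
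With $f\equiv1$, the gradients have norm at most 2. Start from $\ell_0$. These functions satisfy (5), and $\ell_k$ is the only one active at $e_k$.

The ray from $e_{k-1}$ through $e_k$ leaves $U$ at $e_k$. On this segment $\ell_k$ increases strictly, and $L\le\ell_k$ with equality at $e_k$. So $e_k$ is the only line maximizer. By induction, both algorithms generate $\ell_k$ at $u^k=e_k$, where $L(e_k)=\delta k\le1/40$. Evaluating $L$ at the barycenter gives
$$w^*\ge(1-\delta N)\frac{N-1}{N+1}\ge0.65 .$$

(ii) Define a linear map $F$ by letting $F(e_j)\cdot e_i$ equal $\delta i$ for $i>j$, $1$ for $i\in\{j,j-1\}$, $1/2$ for $i=j-2$, and $0$ otherwise.

Without the entries $\delta i$, the matrix is Toeplitz with symbol $1+\zeta+\zeta^2/2$. At $\zeta=e^{\mathrm i\omega}$, the symbol has modulus at most $5/2$ and real part $(\cos\omega+\frac12)^2+\frac14$. The entries $\delta i$ form a matrix of Frobenius norm at most $\delta N^2=1/8$. This proves [M].

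Take $x^0=e_0$. The cuts of the vertices satisfy (5). Since $F(e_k)\cdot(e_{k-1}-e_k)=0$, the unique solution of the VI on $[e_{k-1},e_k]$ is $e_k$. This segment cannot be extended within $S$. By induction, all three rules give $x^k=u^k=e_k$ and $w^k=1-\delta k$. $\square$

To see how much a different rule could achieve, consider a much larger class. A **hull method** starts with the given cut and solves the master problem with all cuts generated so far. At iteration $k$ it may add any finite number of cuts, subject to the following.

- For a general maximin problem, each cut comes from solving the subproblem at a point of $\operatorname{aff}\{u^1,\dots,u^k\}$.
- For a VI, each cut is $F(x)\cdot(x-u)$ for a point $x\in S\cap\operatorname{aff}\{x^0,u^1,\dots,u^k\}$.

In both cases the cut is said to be *generated at* that point. The points may be chosen with complete knowledge of the problem. The class includes the rules in Theorem 2, and any rule built from averages of earlier iterates or searches over their hull.

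**Lemma 3:** Let $U$ be a simplex with vertices $p_0,\dots,p_N$, and for a VI let $x^0=p_0$. Assume that the initial cut decreases strictly along $p_1,\dots,p_N$. Assume also that, for each $j<N$, every cut generated in $\operatorname{aff}\{p_0,\dots,p_j\}$ decreases strictly along $p_{j+1},\dots,p_N$. Then every hull method has $u^k\in\operatorname{conv}\{p_0,\dots,p_k\}$ for $k\le N$.

**Proof:** By induction, all cuts in the $k^{th}$ master problem decrease strictly along $p_k,\dots,p_N$. If $u^k$ had positive weight on some $p_i$ with $i>k$, moving that weight to $p_k$ would increase every cut. $\square$

The first lower bound uses a square root of the triangular matrix of ones. This factorization appears in Bennett (1977) and Fichtenberger et al. (2022).

**Theorem 4:** Let $N\ge2$ and $G,R>0$, and put $\varepsilon_N=\pi GR/(\ln N+4)$. There is a polyhedral problem in $R^N$ satisfying [B], with a specified initial cut, on which every hull method has
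$$w^*-L(v)\ge\varepsilon_N\qquad\forall v\in U\cap\operatorname{aff}\{u^1,\dots,u^{N-1}\}.$$
There is another on which every hull method has $w^N-w^*\ge\varepsilon_N$.

**Proof:** Let $c_s=4^{-s}\binom{2s}{s}$ be the coefficients of $(1-\zeta)^{-1/2}$, so that $\sum_{s=0}^rc_sc_{r-s}=1$ for every $r$. For $0\le i,j\le N$, put
$$p_i=\sum_{s=1}^ic_{i-s}e_s,\qquad q_j=\sum_{s=j+1}^Nc_{s-j-1}e_s .$$
Then $q_j\cdot p_i$ equals 1 if $i>j$ and 0 otherwise. All these vectors have squared norm at most $\Gamma=\sum_{s<N}c_s^2$. Wallis' inequality $c_s^2\le1/(\pi s)$ and (3) give
$$\pi\Gamma\le\pi+\ln(2N)<\ln N+4 .$$

Let $b=\sum_jq_j$, so that $b\cdot p_i=i$. For small $\delta>0$, define
$$\varphi_j(u)=(q_j-\delta b)\cdot u+\delta j,\qquad U=\operatorname{conv}\{p_0,\dots,p_N\}.$$
The first problem has $L=\min_{j<N}\varphi_j$ and the second has $L=\min_{j\le N}\varphi_j$. Both start from $\varphi_0$.

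On $\operatorname{aff}\{p_0,\dots,p_j\}$ we have $\varphi_i-\varphi_j=\delta(i-j)>0$ for $i>j$. A cut generated there is therefore a convex combination of $\varphi_0,\dots,\varphi_j$. Each of these decreases strictly along $p_{j+1},\dots,p_N$, so Lemma 3 applies.

In the first problem, every $v$ in the statement has $L(v)\le\varphi_{N-1}(v)\le\delta N$, while $w^*\ge L(p_N)\ge1-\delta N$. In the second, $w^*\le\max_U\varphi_N\le\delta N$, while evaluating the $N^{th}$ master problem at $p_N$ gives $w^N\ge1-\delta N$.

In both problems the error is at least $1-2\delta N$, and [B] holds with radius $\sqrt\Gamma$ and gradient bound $\sqrt\Gamma+\delta\|b\|$. Take $\delta$ small, and rescale $u$ and the objective. $\square$

The second lower bound replaces the square root by another fractional power. Its vertices have the covariances of fractionally differenced noise (Hosking, 1981). For $\gamma=1$ they are orthonormal, as in the usual lower bound for the Frank-Wolfe algorithm (Jaggi, 2013).

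**Theorem 5:** Let $0<\alpha\le\beta$ and $N\ge2$. There is an affine VI satisfying [M] on a simplex in $R^N$, with a specified $x^0$, on which every hull method has
$$w^N\ge\frac{\beta D^2}{24\kappa^2}\,N^{-\gamma}.$$
Moreover, $\|x-u^*\|^2\ge D^2N^{-\gamma}/(24\kappa)$ for every point $x$ at which a cut is generated before iteration $N$.

**Proof:** By scaling $F$, assume $\beta=1$. Let $\mathcal H$ be the real Hilbert space of square integrable functions of $\zeta=e^{\mathrm i\omega}$ with real Fourier coefficients, under the measure $d\omega/2\pi$. Put $d=(1-\gamma)/2\in[0,\frac12)$ and
$$p_j=\zeta^j(1-\zeta)^{-d}\quad(0\le j<N),\qquad p_N=0 .$$
The functions $p_0,\dots,p_{N-1}$ belong to $\mathcal H$ and are linearly independent. Identify their span with $R^N$, and let $\Pi$ be the orthogonal projection onto it.

Let $A$ be multiplication by $(1-\zeta)^d(1-\bar\zeta)^{-d}$, which maps $\mathcal H$ into itself. This multiplier has modulus one and argument in $[-\pi d,\pi d]$. Since $\cos\pi d=\sin(\pi\gamma/2)=\alpha$,
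$$\|Ax\|=\|x\|,\qquad Ax\cdot x\ge\alpha\|x\|^2 .$$
For $i,j<N$,
$$Ap_j\cdot p_i=\frac1{2\pi}\int_{-\pi}^{\pi}\zeta^{j-i}(1-\bar\zeta)^{-2d}\,d\omega .$$
The integrable function $(1-\bar\zeta)^{-2d}$ has constant term one and contains no positive powers of $\zeta$. Hence $Ap_j\cdot p_j=1$, and $Ap_j\cdot p_i=0$ for $j<i\le N$.

Let $S=\operatorname{conv}\{p_0,\dots,p_N\}$. From $Ap_j\cdot p_j=1$ we get $\|p_j\|^2\le\kappa$. The Fourier coefficients of the $p_j$ are nonnegative, so $p_i\cdot p_j\ge0$. Thus $D^2\le2\kappa$.

Choose $b\in R^N$ with $b\cdot p_i=i-N$ for all $i$, and set
$$F(x)=\Pi Ax+\delta b,\qquad x^0=p_0,$$
with $\delta>0$. Then [M] holds. If $x\in\operatorname{aff}\{p_0,\dots,p_j\}$ and $i>j$, then $F(x)\cdot p_i=\delta(i-N)$. So the cut of $x$ decreases strictly along $p_{j+1},\dots,p_N$. By Lemma 3, every cut point before iteration $N$ is a convex combination $x=\sum_{j<N}\lambda_jp_j$.

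For $|\omega|\le1/N$ we have $|1-\zeta|\le1/N$ and $\operatorname{Re}\sum_j\lambda_j\zeta^j\ge\cos1$. Therefore
$$\|x\|^2=\frac1{2\pi}\int_{-\pi}^{\pi}|1-\zeta|^{\gamma-1}\Big|\sum_j\lambda_j\zeta^j\Big|^2d\omega\ge\frac{\cos^21}{\pi}N^{-\gamma}>\frac{N^{-\gamma}}{11}.$$
Taking $u=0$ in (2) gives $\|u^*\|\le\delta\|b\|/\alpha$. So, for small $\delta$, all such $x$ satisfy
$$\|x-u^*\|^2\ge\frac{N^{-\gamma}}{12}\ge\frac{D^2N^{-\gamma}}{24\kappa}.$$
Finally, [M] and (2) give $F(x)\cdot(x-u^*)\ge\alpha\|x-u^*\|^2$. Evaluating the $N^{th}$ master problem at $u^*$ proves the bound on $w^N$. $\square$

## 4. ANCHORED STRATEGIES FOR GENERATING CUTS

Both strategies below form an *anchor* $a^k$, which is a weighted average of earlier iterates, and require the new cut to be low at $a^k$. The iterations are grouped into stages $M\le k<2M$, with $M=1,2,4,\dots$. The stages affect only the weights, and cuts are kept from one stage to the next.

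### 4.1 General Maximin Problems

For $n\ge2$, $1\le r<n$ and $1\le i\le n$, define
$$\phi_r=\frac{r\pi}n,\qquad\theta_i=\frac{(i-\frac12)\pi}n,\qquad C_{ri}=\frac{\sin\phi_r}{n(\cos\theta_i-\cos\phi_r)},\qquad P_r=\sum_{i\le r}C_{ri}.$$
Note that $C_{ri}>0$ for $i\le r$ and $C_{ri}<0$ for $i>r$.

The matrix $C$ is a discrete Hilbert transform. The relation of such matrices to triangular sign patterns is classical (see Mathias, 1993). Fishelson and Mohri (2026) use harmonic weights and a finite Hilbert matrix for online calibration.

**The Anchored Cutting Plane Algorithm (ACP)**

**Steps 0 and 1:** As in the generic algorithm.

**Step 2:** Let $M$ be the power of two with $M\le k<2M$. With $n=M+1$ and $r=k-M+1$, set
$$a^k=\frac1{P_r}\sum_{i=1}^rC_{ri}\,u^{M+i-1}.$$

**Step 3:** Select $x^k\in X$ with $\ell_k(a^k)\le w^*$. Increase $k$ by one and return to Step 1.

**Lemma 6:** The rows of $C$ are orthonormal, each row sums to zero, and $\sum_rP_r\ge(n/\pi)\ln n$.

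**Proof:** Apply the identity
$$2\sum_{j=1}^{n-1}\sin j\xi=(1-\cos n\xi)\cot(\xi/2)-\sin n\xi$$
at $\xi=\phi_r\pm\theta_i$. At these two points $\cos n\xi=0$, and the values of $\sin n\xi$ are opposite. Hence
$$\frac2n\sum_{j=1}^{n-1}\sin j\phi_r\cos j\theta_i=\frac1{2n}\Big(\cot\frac{\phi_r+\theta_i}2+\cot\frac{\phi_r-\theta_i}2\Big)=C_{ri}.$$
So $C$ is the product of the discrete sine matrix $(\sqrt{2/n}\sin j\phi_r)_{r,j}$ and the discrete cosine matrix $(\sqrt{2/n}\cos j\theta_i)_{j,i}$. The former is orthogonal. The rows of the latter are orthonormal and sum to zero. This proves the first two claims.

Next,
$$\sum_{i\le r}\cos j\theta_i=\frac{\sin j\phi_r}{2\sin(j\pi/2n)},\qquad\sum_r\sin^2j\phi_r=\frac n2 .$$
Together with (3), these give
$$\sum_rP_r=\sum_{j=1}^{n-1}\frac1{2\sin(j\pi/2n)}\ge\frac n\pi\sum_{j=1}^{n-1}\frac1j\ge\frac n\pi\ln n.\qquad\square$$

**Theorem 7:** Under [B], ACP satisfies, for every $k\ge2$,
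$$0\le w^k-w^*\le w^k-\max_{1\le j<k}\ell_j(a^j)\le\frac{\pi GR}{\ln(1+k/4)}.$$
This remains true if further cuts from $X$ are added at any iteration.

**Proof:** Only the last inequality needs proof. Choose the power of two $M$ with $2M\le k<4M$, and put $n=M+1$. Let $c$ be the center of the ball in [B], and define
$$\varepsilon=w^k-\max_{1\le j<k}\ell_j(a^j),\qquad d_r=\sum_{i=1}^nC_{ri}(u^{M+i-1}-c).$$

Fix $r<n$ and let $j=M+r-1$. The negative entries in row $r$ sum to $-P_r$, and Lemma 1 gives $\ell_j(u^{M+i-1})\ge w^k$ for $i>r$. Since $\ell_j$ is affine and the row sums to zero,
$$P_r\varepsilon\le P_r\big(w^k-\ell_j(a^j)\big)\le-\sum_{i=1}^nC_{ri}\,\ell_j(u^{M+i-1})=-g(x^j)\cdot d_r\le G\|d_r\|.$$

Bessel's inequality, applied in each coordinate, gives $\sum_r\|d_r\|^2\le nR^2$. Summing over $r$ and using the Cauchy-Schwarz inequality yields $\varepsilon\sum_rP_r\le nGR$. By Lemma 6, $\varepsilon\le\pi GR/\ln n$, and $n>1+k/4$.

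Additional cuts do not affect Lemma 1(i), so the proof also covers them. $\square$

When the subproblem is easy, solve it at $a^k$. Then ACP is a hull method and $\ell_k(a^k)=L(a^k)$, so Theorem 7 bounds a computable duality gap. That gap is at most $\varepsilon$ once $k\ge4e^{\pi GR/\varepsilon}$. By Theorem 4, no hull method can guarantee this with fewer than $e^{-4}e^{\pi GR/\varepsilon}$ master problems.

A line search may also be used. Let $v^k$ maximize $L$ on $[a^k,u^k]$. By Danskin's formula, the derivative of $L$ at $v^k$ toward $a^k$ is the minimum of $g(x)\cdot(a^k-v^k)$ over the subproblem solutions at $v^k$. This derivative is nonpositive, so some solution $x^k$ has $\ell_k(a^k)\le L(v^k)$. This is the argument of LH's Theorem 5. The bound of Theorem 7 then holds for $w^k-\max_{1\le j<k}L(v^j)$.

When the subproblem is difficult, its solution can be stopped as soon as the objective reaches $w^*$. For a VI, $x^k=a^k$ already suffices. By (4), for every continuous monotone $F$,
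$$\max_{u\in S}F(u)\cdot(z^k-u)\le\frac{\pi GR}{\ln(1+k/4)}.$$
Under LH's assumption of strong monotonicity, the same bound holds for $\alpha\|z^k-u^*\|^2$. No Lipschitz condition is needed for these statements.

### 4.2 Strongly Monotone Variational Inequalities

Under [M], a different anchor gives a polynomial rate. Define
$$\tau_0=1,\qquad\tau_s=\prod_{j=1}^s\Big(1-\frac\gamma j\Big),\qquad\nu_s=\tau_{s-1}-\tau_s\ge0 .$$
By the binomial series,
$$\sum_{s\ge0}\tau_s\zeta^s=(1-\zeta)^{\gamma-1},\qquad1-\sum_{s\ge1}\nu_s\zeta^s=(1-\zeta)^\gamma,\qquad\sum_{s\ge1}\nu_s=1 .$$
The second series converges absolutely on the closed unit disk. Taking a coefficient of $(1-\zeta)^{\gamma-2}$ and using (3) gives
$$\sum_{s=0}^{M-1}\tau_s=\prod_{j=1}^{M-1}\Big(1+\frac{1-\gamma}j\Big)\le2M^{1-\gamma}.\tag{6}$$

The $\nu_s$ are the Grünwald-Letnikov weights of a fractional difference of order $\gamma$ (see Lubich, 1986). When $\gamma=1$, the anchor below is $x^{k-1}$ except at the start of a stage, as in the rule of Nguyen and Dupuis.

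**The Anchored Cutting Plane Algorithm for Variational Inequalities (ACPVI)**

**Step 0:** A point $x^0\in S$ is given. Set $k=1$.

**Step 1:** Solve the $k^{th}$ master problem to obtain $w^k$, $u^k$ and the point $z^k$ of Lemma 1. If $w^k=0$, stop, since $z^k=u^*$ by (2) and (4).

**Step 2:** Let $M$ be the power of two with $M\le k<2M$, and set
$$a^k=\tau_{k-M}\,z^k+\sum_{s=1}^{k-M}\nu_s\,x^{k-s}.$$

**Step 3:** Select $x^k\in\operatorname{conv}\{a^k,u^k,z^k\}$ such that
$$F(x^k)\cdot(x^k-u^k)\le0,\qquad F(x^k)\cdot(x^k-a^k)\le0,\qquad\alpha\|x^k-z^k\|^2\le w^k.\tag{7}$$
Increase $k$ by one and return to Step 1.

The weights in Step 2 sum to one. By induction, $x^k\in\operatorname{conv}\{x^0,u^1,\dots,u^k\}$, so ACPVI is a hull method. The first inequality in (7) makes it an instance of CPVI.

**Lemma 8:** A point satisfying Step 3 exists and can be found by an exact one-dimensional search.

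**Proof:** Omit the index $k$. Let $Q(v)$ be the point nearest to $v$ in the ball with center $z$ and radius $\sqrt{w/\alpha}$. It lies on the segment $[z,v]$. We first show that
$$F(Q(v))\cdot(Q(v)-v)\le0\qquad\forall v\in S.\tag{8}$$
This is clear if $Q(v)=v$. Otherwise $\alpha\|Q(v)-z\|^2=w$, and (4) gives $F(Q(v))\cdot(z-Q(v))\le0$. Since $Q(v)-v$ is a positive multiple of $z-Q(v)$, (8) follows.

Let $v(t)=a+t(u-a)$ and $\varphi(t)=F(Q(v(t)))\cdot(u-a)$. The function $\varphi$ is continuous. Take $t=0$ if $\varphi(0)\ge0$. Otherwise take $t=1$ if $\varphi(1)\le0$, and a zero of $\varphi$ in $(0,1)$ in the remaining case. For $x=Q(v(t))$,
$$F(x)\cdot(v(t)-u)=-(1-t)\varphi(t)\le0,\qquad F(x)\cdot(v(t)-a)=t\varphi(t)\le0 .$$
Adding (8) gives the first two inequalities of (7). The third holds by the definition of $Q$. $\square$

An asymmetric VI has no objective function that the line search decreases, and the next lemma takes the place of one. Pairing a monotone map with a convolution follows Zames and Falb (1968). The angle $\pi\gamma/2$ is familiar from the stability theory of linear fractional equations (Matignon, 1996). Here $F$ need be neither linear nor a gradient.

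**Lemma 9:** Assume [M]. Let $(y^k)_{k\in\mathbb Z}$ have finite support, with $u^*+y^k\in S$ for all $k$. Put
$$h^k=F(u^*+y^k)-F(u^*),\qquad(\partial y)^k=y^k-\sum_{s\ge1}\nu_sy^{k-s}.$$
Then
$$\sum_kh^k\cdot(\partial y)^k\ge\frac\alpha{4\pi}\sum_k\|y^k-y^{k-1}\|^2 .$$

**Proof:** Let $\psi=\pi\gamma/2$, so that $\sin\psi=\alpha/\beta$. For $0<\omega\le\pi$, put
$$r=2\sin(\omega/2),\qquad\chi=\psi(1-\omega/\pi),\qquad d\mu=\tfrac1\pi\,r^\gamma\cos\chi\,d\omega .$$
Then $(1-e^{\mathrm i\omega})^\gamma=r^\gamma e^{-\mathrm i\chi}$. Taking real parts gives $\sum_s\nu_s(1-\cos s\omega)=r^\gamma\cos\chi$.

Write $\hat y(\omega)=\sum_ky^ke^{\mathrm ik\omega}$. For any finitely supported sequence $q$ in $R^m$, Parseval's identity gives
$$E(q,y):=\frac12\sum_{s\ge1}\nu_s\sum_k(q^k-q^{k-s})\cdot(y^k-y^{k-s})=\int_0^\pi\operatorname{Re}(\bar{\hat q}\cdot\hat y)\,d\mu$$
and
$$\sum_kq^k\cdot(\partial y)^k=E(q,y)+\int_0^\pi\tan\chi\,\operatorname{Im}(\bar{\hat q}\cdot\hat y)\,d\mu .\tag{9}$$
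The last integral vanishes when $q=y$.

Now take $q=h-\alpha y$. For all $j$ and $k$, [M] implies
$$(q^k-q^j)\cdot(y^k-y^j)\ge0,\qquad\|q^k-q^j\|^2\le(\beta^2-\alpha^2)\|y^k-y^j\|^2 .$$
The weights $\nu_s$ are nonnegative and $\beta^2-\alpha^2=\alpha^2\cot^2\psi$. Hence
$$E(q,y)\ge0,\qquad E(q,q)\le\alpha^2\cot^2\psi\;E(y,y).$$

Put $\eta=\cot\psi\tan\chi\in[0,1]$. Apply (9) to both terms of $h=\alpha y+q$, and then use the Cauchy-Schwarz and arithmetic-geometric mean inequalities:
$$\begin{aligned}\sum_kh^k\cdot(\partial y)^k&\ge\alpha E(y,y)-E(q,q)^{1/2}\Big(\int_0^\pi\tan^2\chi\,\|\hat y\|^2d\mu\Big)^{1/2}\\&\ge\alpha E(y,y)-\alpha E(y,y)^{1/2}\Big(\int_0^\pi\eta^2\|\hat y\|^2d\mu\Big)^{1/2}\\&\ge\frac\alpha2\int_0^\pi(1-\eta^2)\|\hat y\|^2d\mu .\end{aligned}$$

By the concavity of the sine on $[0,\pi/2]$,
$$(1-\eta^2)\cos\chi\ge(1-\eta)\cos\chi=\frac{\sin(\psi-\chi)}{\sin\psi}=\frac{\sin(\psi\omega/\pi)}{\sin\psi}\ge\frac\omega\pi\ge\frac r\pi .$$
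Also $r^\gamma\ge r/2$, because $r\le2$. Therefore
$$\sum_kh^k\cdot(\partial y)^k\ge\frac\alpha{4\pi}\cdot\frac1\pi\int_0^\pi r^2\|\hat y\|^2d\omega=\frac\alpha{4\pi}\sum_k\|y^k-y^{k-1}\|^2.\qquad\square$$

The main result now follows.

**Theorem 10:** Assume [M]. For any starting point and any choice of master solutions and multipliers, ACPVI satisfies
$$w^k\le8000\,\kappa^2\beta D^2\,k^{-\gamma},\qquad\gamma=\frac2\pi\arcsin\frac\alpha\beta,$$
at every iteration $k\ge2$. Moreover, every point selected in Step 3 satisfies $\alpha\|x^k-u^*\|^2\le4w^k$.

**Proof:** Write $F^*=F(u^*)$. Taking $u=u^*$ in (4) and using (2) gives
$$F^*\cdot(z^k-u^*)\le w^k,\qquad\alpha\|z^k-u^*\|^2\le w^k .$$
With the third inequality of (7), this proves $\alpha\|x^k-u^*\|^2\le4w^k$. It also shows that
$$F(x^k)\cdot(z^k-u^*)\le w^k+\beta\|x^k-u^*\|\,\|z^k-u^*\|\le3\kappa w^k.\tag{10}$$

We first bound the movement of the cut points during a stage. Fix a completed stage with $M\ge2$. Put $y^k=x^k-u^*$ for $M\le k<2M$, and $y^k=0$ otherwise. Within the stage, Step 2 gives
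$$(\partial y)^k=x^k-a^k+\tau_{k-M}(z^k-u^*).$$
By the second inequality of (7), (10), and Lemma 1(i),
$$F(x^k)\cdot(\partial y)^k\le3\kappa\,\tau_{k-M}\,w^M.\tag{11}$$
On the other hand, (2) gives
$$\sum_{k=M}^{2M-1}F^*\cdot(\partial y)^k=\sum_{j=M}^{2M-1}\tau_{2M-1-j}\,F^*\cdot y^j\ge0 .$$
Sum (11) over the stage and subtract this last sum. Since $h^k=0$ outside the stage, Lemma 9 and (6) yield
$$\sum_{k=M+1}^{2M-1}\|x^k-x^{k-1}\|^2\le\frac{24\pi\kappa}\alpha\,w^MM^{1-\gamma}.\tag{12}$$

Next, small movement forces a small master value. For $M<k<2M$, the cut of $x^{k-1}$ and the first inequality of (7) give
$$\begin{aligned}w^{2M}\le w^k&\le F(x^{k-1})\cdot(x^{k-1}-u^k)+F(x^k)\cdot(u^k-x^k)\\&=(F(x^{k-1})-F(x^k))\cdot(x^{k-1}-u^k)+F(x^k)\cdot(x^{k-1}-x^k)\\&\le2\beta D\|x^k-x^{k-1}\|+F^*\cdot(y^{k-1}-y^k).\end{aligned}$$
The last step uses $\|F(x^k)-F^*\|\le\beta D$.

The final terms telescope. By (2), their sum is at most $F^*\cdot y^M$. Monotonicity and (11) at $k=M$ give $F^*\cdot y^M\le F(x^M)\cdot y^M\le3\kappa w^M$. Now average over the $M-1\ge M/2$ indices, and use the Cauchy-Schwarz inequality and (12):
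$$w^{2M}\le2\beta D\Big(\frac{48\pi\kappa}\alpha\,w^MM^{-\gamma}\Big)^{1/2}+\frac{6\kappa w^M}M.\tag{13}$$

To start the recursion, note that $u^1$ minimizes $F(x^0)\cdot u$ over $S$. Hence, by (7),
$$w^2\le F(x^1)\cdot(x^1-u^2)\le F(x^1)\cdot(u^1-u^2)\le(F(x^1)-F(x^0))\cdot(u^1-u^2)\le\beta D^2 .$$
So $W_k=w^k/(\beta D^2)$ is at most one for $k\ge2$. Since $2\sqrt{48\pi}<25$, (13) implies
$$W_{2M}\le31\kappa\,(W_MM^{-\gamma})^{1/2}.$$

Let $K=(62\kappa)^2$. Then $W_2\le K2^{-\gamma}$. If $W_M\le KM^{-\gamma}$, then
$$W_{2M}\le\tfrac12KM^{-\gamma}\le K(2M)^{-\gamma}.$$
So the bound $W_M\le KM^{-\gamma}$ holds at every power of two $M\ge2$ that is reached. For $M\le k<2M$, it gives $W_k\le W_M\le2Kk^{-\gamma}$, and $2K<8000\kappa^2$. $\square$

In particular, if the algorithm does not stop, the entire sequence $\{x^k\}$ converges to $u^*$. By Theorem 5, no hull method has a larger dimension-free exponent, either for the master value or for the squared distance.

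The proof uses the master problem only through its newest cut, inequality (4), and the monotonicity of $w^k$. All three survive if the cuts with zero multiplier are deleted after Step 1. Theorem 10 therefore also holds with this deletion.

## 5. CONCLUSION

The convergence theorems of Lawphongpanich and Hearn can be strengthened to dimension-free rates without altering the master problem, provided that the rule for generating cuts is changed. For maximin problems satisfying [B], the iteration count of ACP is within an absolute constant factor of the best possible for hull methods. For strongly monotone Lipschitz VIs, ACPVI attains the best exponent for hull methods, $(2/\pi)\arcsin(\alpha/\beta)$. Affine operators already force this exponent.

Some questions remain. The constants in Theorems 5 and 10 differ by a factor of order $\kappa^4$. ACPVI needs valid values of $\alpha$ and $\beta$, and its count of iterations does not include the evaluations made within the line search. The lower bounds use a dimension that grows with the number of iterations, so they leave room for faster rates in a fixed dimension. Finally, all results are worst-case bounds, and the anchored rules have not been tested computationally.
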